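# Sharp Rates for Light Cone Reconstruction of Predictive States in Spatio-Temporal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much history is needed to reconstruct the predictive states of a spatio-temporal field from one realization. The field has finitely many states per site, updated by a local rule from neighboring states and observations. Its memory may be infinite, and it need not be stationary, mixing or smooth. Under a detectability condition, the best possible error from $h$ steps of history has an exact exponent $\xi$: that of the hardest test between two initial conditions differing at boundedly many sites. We attain this exponent without knowing the number of states, their distributions, or which rule in a countable dictionary is in force. For every $\xi'<\xi$, our procedure misclassifies on average at most $Ne^{-\xi'h}+\log^2N$ of $N$ points. At the critical depth $(\log N)/\xi$ it runs in time $N^{1+o(1)}$. For stationary ergodic fields whose states have distinct one-step distributions, a second pass recovers every state exactly.

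## 1 Introduction

A field which evolves by local interactions should be predictable locally. Light-cone methods act on this principle by grouping together space-time points whose pasts imply the same forecast. The groups are called predictive states. Goerg and Shalizi (2012) introduced LICORS to estimate them from continuous-valued data, with the goal of deciding, for every pair of $N$ observed points, whether the two share a state.

Their consistency theorem takes the depth of the past cone as given. It also assumes that predictive distributions vary continuously with the past and are separated from one another. Together these conditions make the predictive map locally constant, which excludes even the seven-state field in their simulations. Moreover, the states which motivate the method are updated recursively from earlier states, so no finite cone need determine them. It has not been known how deep one must then look, what is lost by not knowing the dynamics, or whether the best reconstruction is computationally feasible.

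We answer these three questions for finite-state recursive fields. The obstacle is that a cone of depth $h$ in $d$ dimensions has $\exp(\Theta(h^d))$ initial configurations, while a wrong configuration may leave only order $h$ observable traces. Our idea is that a trajectory which fits the data must at some moment pass close to the true one. From that moment on, the truth has a short description. Repeating this argument leaves only $e^{o(h)}$ candidates after $o(h)$ time steps, and these can be compared two at a time.

Section 2 defines the model and the exponent, and Section 3 describes the estimators. Section 4 states the assumptions and results; the main result is Theorem 4.9. Section 5 gives examples, and Section 6 discusses earlier work. All proofs are in the Supplementary Material.

## 2 Local Prediction with Recursive States

### 2.1 Setting and Notation; Predictive States

Space is $\mathbb Z^d$, $d\ge1$, with the sup norm, and time is discrete. The observed field $X(\mathbf r,t)$ takes values in a standard Borel space. Each point also has an unobserved *internal state* $Z(\mathbf r,t)\in\{1,\dots,m\}$.

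A **machine** consists of distributions $P_1,\dots,P_m$, not necessarily distinct, positive integers $c$ and $h_0$, and a measurable rule $\tau$. Let $\mathcal F_t$ be generated by the internal states up to time $t$ and the observations before time $t$. Given $\mathcal F_t$, the observations at time $t$ are independent, with $X(\mathbf r,t)\sim P_{Z(\mathbf r,t)}$. The internal states obey

$$Z(\mathbf r,t)=\tau\Big(\{Z(\mathbf u,t-1):\|\mathbf u-\mathbf r\|\le c\},\ \{X(\mathbf u,s):t-h_0\le s<t,\ \|\mathbf u-\mathbf r\|\le c(t-s)\}\Big).$$

An *initial condition* specifies the internal states at some time and the observations before that time. It is arbitrary, and estimators may read its observed part.

The **predictive state** is the distribution $S(\mathbf r,t)=P_{Z(\mathbf r,t)}$. This corresponds to future horizon zero in LICORS. Given a set $V$ of $N$ points, let $\mathbf A$ be the matrix with $A_{vv'}=1$ when $S(v)=S(v')$, and $0$ otherwise. An estimate $\widehat{\mathbf A}$ is the matrix of a partition of $V$. Its error $\operatorname{Err}(\widehat{\mathbf A})$ is the least number of points whose deletion makes $\widehat{\mathbf A}$ and $\mathbf A$ agree.

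### 2.2 Light Cones and Trajectories

Fix a box $U$, a time $t$, a depth $h$ and an integer speed $c_1\ge c$. These define *slices*

$$C_s=\{\mathbf u:\operatorname{dist}(\mathbf u,U)\le c_1(t-s)\},\qquad t-h\le s\le t.$$

The **window** with top $C_t=U$ and base $C_{t-h}$ consists of the points $(\mathbf u,s)$ with $\mathbf u\in C_s$ and $s<t$. The ordinary past light cone has $U=\{\mathbf r\}$ and $c_1=c$.

Given a configuration $\sigma$ of internal states on the base, we can run the rule on the actual observations. This also uses the $h_0-1$ layers of observations beneath the base. It yields a *trajectory* $Z^\sigma$ on all slices, with predictive states $S^\sigma$. Let $p_a$ be the density of $P_a$ with respect to $\nu=m^{-1}\sum_aP_a$, and put

$$f_\sigma=\prod_{v\in\text{window}}p_{Z^\sigma(v)}(X(v)).$$

We write $z$ for the true base configuration. Given $\mathcal F_{t-h}$, the observations in the window have density $f_z$, and disjoint windows starting at that time are independent. Integrals over observations are with respect to products of $\nu$.

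### 2.3 The Defect Exponent

Take two initial conditions at time $-h$ with the same earlier observations, whose state configurations $\sigma,\sigma'$ differ at finitely many sites. Put

$$\rho(\sigma,\sigma')=\int\mathbf 1\{S^\sigma(\mathbf 0,0)\ne S^{\sigma'}(\mathbf 0,0)\}\min(f_\sigma,f_{\sigma'}).$$

The value is the same on every window which has $\mathbf 0$ in its top and contains all points before time $0$ where the trajectories can differ. Let $\rho_{h,D}$ be the supremum over pairs differing at no more than $D$ sites.

**Definition 2.1 (Defect exponent).**

$$\xi=\inf_{D\ge1}\ \liminf_{h\to\infty}\ -\frac1h\log\rho_{h,D}\ \in[0,\infty].$$

Thus $\xi$ describes an observer who has been told the machine and the whole initial condition, apart from one binary choice affecting a few sites.

## 3 Estimating Predictive States

We first suppose that the rule is known. We are also given a *score*, meaning functions $w_1,\dots,w_m$ which stand in for the log densities. The score of a trajectory on a window is $W(\sigma)=\sum_vw_{Z^\sigma(v)}(X(v))$.

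### 3.1 Shortlisting Configurations

The basic step is **refinement with radius $D$**. It takes a list of base configurations and selects one of highest score. It returns every top configuration obtained by altering that trajectory on a single slice, in at most $D$ sites, and running the rule from there on.

Consider a window of depth $h$ whose top is $\{\|\mathbf u\|\le Kh\}$ at time $0$. Put

$$k=\lceil h^{1/(d+1)}\rceil,\qquad J=2d+1,\qquad t_1=-h+Jk,\qquad \bar D=\lceil k^d\log^2h\rceil .$$

1. Cut the slice $C_{t_1}$ into boxes $b$ by a grid of mesh $k$. Beneath each box lies a window of depth $Jk$, which is a stack of $J$ windows of depth $k$.
2. For each $b$ and each integer $0\le D<\bar D$, start from all base configurations and refine $J$ times. Use radii $D_i=(D+1)\lceil k^{d-i/2}\rceil$ for $1\le i\le 2d$, and $D_J=D$. Call the result $\mathcal L_{b,D}$.
3. The **shortlist** $\mathcal L$ is the union of the products $\prod_b\mathcal L_{b,D_b}$ over all choices with $\sum_bD_b<\bar D$.

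### 3.2 Choosing from the Shortlist

The **cone decoder** takes $K=0$ and $c_1=c$. It selects a member $\sigma\in\mathcal L$ of highest score on the remaining layers and reports $Z^\sigma(\mathbf 0,0)$.

The **tournament decoder** has two control settings, a speed $c_1$ and an integer $g\ge3$. Put $D=g^2$, $K=(2D+1)c$ and $t_2=t_1+\lceil h/g\rceil$. To compare two members of $\mathcal L$, find the first time $T\in[t_1,t_2]$ at which their trajectories differ at no more than $D$ sites of the slice.

- If there is no such time, compare their scores on the layers $t_1\le s<t_2$.
- Otherwise take the least $R\in\{0,2ch,\dots,2Dch\}$ such that none of those sites has norm in $(R,R+2ch]$. Compare their scores on the points with $\|\mathbf u\|\le R+ch$ and $T\le s<0$.

Two members are *rivals* if their states $a,a'$ at $(\mathbf 0,0)$ have $w_a\ne w_{a'}$. The decoder reports the state of a member which strictly beats all its rivals. If there is none, it reports any state.

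### 3.3 Unknown Machines: Selection and Merging

Fix a countable dictionary of rules. When the observations take finitely many values, it can contain every rule. For real observations it can contain, for example, all rules defined by finitely many linear inequalities with rational coefficients.

Fix also refining partitions $\mathcal Q_j$ of the observation space which generate its $\sigma$-field, with $|\mathcal Q_j|\le j$. A score is *simple* if it takes rational values and is measurable with respect to some $\mathcal Q_j$. Enumerate all *candidates*, meaning tuples (rule, simple score, $c_1$, $g$).

Given $V$ and $h$, let $j=\lfloor\log\log\min(h,N)\rfloor$. Among the first $j$ candidates, keep those for which $m,h_0,c_1,g$ and $\sup|w|$ are at most $j$.

1. Run each candidate's tournament decoder at every $v\in V$. This divides $V$ into at most $j$ clusters.
2. Fit a histogram on $\mathcal Q_j$ to the values $X(v)$ in each cluster. Select the candidate with the largest fitted likelihood.
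3. Go through its clusters in decreasing order of size. Put each in the first existing group whose founding cluster's histogram is within Hellinger distance $1/j$ of its own. If there is none, start a new group.

The groups define $\widehat{\mathbf A}$. Our Hellinger distance is $H(p,q)=(1-\int\sqrt{pq})^{1/2}$. For each $v$, the decoders read at most $h+j$ earlier layers, within spatial distance $5j^3h$. In running times, one evaluation of a rule, score or partition counts as one operation.

## 4 Optimal Rates

### 4.1 Assumptions

**Assumption 4.1 (Detectability).** There are a speed $c_1\ge c$ and a depth $\ell$ such that, on the window with top $\{\mathbf 0\}$,

$$\int\mathbf 1\{Z^\sigma(\mathbf 0,0)\ne Z^{\sigma'}(\mathbf 0,0)\}\sqrt{f_\sigma f_{\sigma'}}\ \le\ \theta:=\tfrac14(2c\ell+1)^{-d}$$

for all base configurations $\sigma,\sigma'$ and all earlier observations.

At some one scale, a discrepancy must tend either to disappear or to show in the data. Discrepancies are free to grow, so chaotic rules are allowed.

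**Lemma 4.2.** *Each of the following implies Assumption 4.1.*

1. *The rule does not depend on the internal states.*
2. *Internal states are distinguished by their future cones. That is, there are $h_f\ge0$ and $\vartheta<1$ such that any two configurations differing at $(\mathbf r,t)$, with the same earlier observations, give laws of $\{X(\mathbf u,s):t\le s\le t+h_f,\ \|\mathbf u-\mathbf r\|\le c(s-t)\}$ with affinity $\int\sqrt{ff'}\le\vartheta$. In particular, it suffices that the $P_a$ be distinct.*
3. *The internal state can be estimated from finitely many observations, $\ell$ steps after an arbitrary initial condition, with worst-case error $o(\ell^{-2d})$.*

By part 3, detectability is necessary for exponentially accurate local recovery of the internal state.

**Assumption 4.3 (Moments of likelihood ratios).** For all $a$ and all $\lambda>0$, $\int p_a^{-\lambda}\,d\nu<\infty$.

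This is needed only when the machine is unknown. It holds for the bounded densities assumed by Goerg and Shalizi, and also for Gaussians with a common variance.

Call a score **$\epsilon$-accurate** if $w_a=w_b$ exactly when $P_a=P_b$, and

$$\mathbb P\big(W(\sigma)\ge W(z),\,G\big)\le e^{\epsilon y}\int_G\min(f_\sigma,f_z)+e^{-y}\tag{1}$$

for every window, base configuration $\sigma$, event $G$ determined in the window, and $y>0$. Here and below, probabilities concerning a window are conditional on $\mathcal F_s$, where $s$ is the time of its base.

**Lemma 4.4.** *The score $w_a=\log p_a$ is $\epsilon$-accurate for every $\epsilon>0$. Under Assumption 4.3, for every $\epsilon>0$ some simple score is $\epsilon$-accurate.*

Let $\Delta_s$ be the number of sites of the slice $C_s$ at which $Z^\sigma$ differs from $Z$.

**Lemma 4.5 (Good fits pass near the truth).** *Under Assumption 4.1 there are $\kappa>0$ and $k_0$ with the following property. For every $1$-accurate score, every window of speed $c_1$ and depth $k\ge k_0$ with at most $e^{\kappa k}$ base sites, every $\sigma$ and every integer $D\ge0$,*

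$$\mathbb P\big(W(\sigma)\ge W(z),\ \Delta_s>D\text{ on every slice}\big)\le e^{-\kappa k(D+1)}.\tag{2}$$

**Proposition 4.6 (Short lists).** *Suppose a score satisfies (2) on those windows, and fix $K$. For large $h$, the shortlist omits the true configuration with probability at most $e^{-h\log h}$. Its size and the time to compute it are $\exp\big(O(h^{d/(d+1)}\log^3h)\big)$. The constants, and the meaning of "large", depend only on $\kappa,k_0,m,d,c_1,K$.*

### 4.2 Known Machines: Reduction to Two Hypotheses

Let $\mathcal R_h$ be the minimax probability of misidentifying $S(\mathbf 0,0)$. The maximum is over initial conditions at time $-h$. The minimum is over estimators which know the machine and see the entire lattice before time $0$.

**Theorem 4.7 (Exact exponent).** *Under Assumption 4.1, $\xi>0$ and*

$$\liminf_{h\to\infty}-\frac1h\log\mathcal R_h=\xi .$$

*Moreover, for every $\xi'<\xi$ there is $g$ such that the tournament decoder, with any $g^{-2}$-accurate score, misidentifies $S(\mathbf 0,0)$ with probability at most $e^{-\xi'h}$ for all large $h$ and all initial conditions.*

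When the $P_a$ are distinct, let $B=\min_{a\ne b}\big(-\log\int\sqrt{p_ap_b}\,d\nu\big)$ be their least Bhattacharyya distance.

**Corollary 4.8 (One rate for all rules).** *Suppose that for some $0<\beta<\infty$ the score satisfies*

$$\int e^{(w_b-w_a)/2}\,dP_a\le e^{-\beta}\qquad\text{for all }a\ne b.\tag{3}$$

*Then the cone decoder errs with probability at most $e^{-\beta h+o(h)}$, where $o(h)$ depends only on $\beta,m,c,d$. Consequently, if the $P_a$ are distinct, $\xi\ge B$ for every rule. Some rule has $\xi=B$.*

### 4.3 Unknown Machines

**Theorem 4.9 (Optimal reconstruction from one realization).** *Suppose Assumptions 4.1 and 4.3 hold and the rule belongs to the dictionary.*

*(a) Let $\xi'<\xi$. For all large $h$ and $N$, every initial condition, and every set $V$ of $N$ points at least $h$ steps after it, the procedure of Section 3.3 satisfies*

$$\mathbb E\operatorname{Err}(\widehat{\mathbf A})\le Ne^{-\xi'h}+\log^2N .$$

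*It runs in time $N\exp\big(h^{d/(d+1)+o(1)}\big)$.*

*(b) Let $\xi''>\xi$. For infinitely many $h$ the following holds for every cube $V$ of $N$ sites at time $0$. Suppose a method knows the machine, sees the entire lattice before time $0$, and submits $N$ guesses $\widehat{\mathbf A}_1,\dots,\widehat{\mathbf A}_N$. Then for some initial condition at time $-h$,*

$$\mathbb E\min_i\operatorname{Err}(\widehat{\mathbf A}_i)\ge Ne^{-\xi''h}-(m+1)\log(N+1).$$

Allowing several guesses makes (b) apply to our own procedure. For such $V$, it uses the observations at time $0$ only to choose among at most $j^{j+1}\le N$ partitions.

For finite $\xi$, the critical depth is therefore $(\log N)/\xi$. At $1+\epsilon$ times this depth, $O(\log^2N)$ errors are achievable in almost linear time without knowing the machine. At $1-\epsilon$ times this depth, for infinitely many $N$, a positive power of $N$ errors is unavoidable even when the machine is known. If $\xi$ is unknown, taking $h=\lceil\log N\log\log N\rceil$ still gives $O(\log^2N)$ errors in time $N^{1+o(1)}$.

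**Corollary 4.10 (Exact recovery).** *Suppose in addition that $(X,Z)$ is stationary and ergodic under space-time shifts, that the $P_a$ are distinct, and that each of the $m\ge2$ states has positive probability. Let $V$ run through boxes whose sides all tend to infinity, with $h\ge(1+\epsilon)(\log N)/B$ for a fixed $\epsilon>0$. After a second pass, obeying the same time bound,*

$$\mathbb P(\widehat{\mathbf A}\ne\mathbf A)\to0 .$$

Each state is determined before its observation is drawn. The observations in state $a$, taken in time order, are therefore an initial segment of an IID sequence from $P_a$. After exact recovery, estimating the predictive distributions no longer involves the dimension of the past cone.

## 5 Examples

**Cellular automata in noise.** Let $Z$ be any deterministic binary cellular automaton, such as the Game of Life or Rule 110. Let $X$ be $Z$ plus independent $\mathcal N(0,\varsigma^2)$ noise. Two orbits which differ at $(\mathbf 0,0)$ and at $n$ earlier points have $\rho=2\Phi(-\sqrt n/(2\varsigma))$. Hence

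$$\xi=\frac1{8\varsigma^2}\ \inf_D\ \liminf_{h\to\infty}\frac{n_{h,D}}h,$$

where $n_{h,D}\ge h$ is the least such $n$ for a defect of at most $D$ initial sites. The exponent is proportional to the mean size of the smallest long-lived defect.

By Corollary 4.8, $(8+\epsilon)\varsigma^2\log N$ frames suffice to recover $N$ cells of a known automaton exactly, with probability tending to one, at any noise level. To leading order, just as many frames are needed for a picture which never changes. By Theorem 4.9, not knowing the automaton costs only $O(\log^2N)$ misclassified cells.

**The LICORS simulation.** The field simulated by Goerg and Shalizi has seven unit-variance Gaussian states, selected by rational linear inequalities in the last two layers of observations. Its rule ignores internal states, so Assumption 4.1 holds and $\xi=\infty$. Theorem 4.9(a) applies, although the predictive map is discontinuous.

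## 6 Discussion

### 6.1 Related Work

Local predictive states are due to Shalizi (2003), who also argued for their recursive updating. We take a local recursion as a modeling assumption. The recovery problem for $\mathbf A$ and the greedy merging step come from Goerg and Shalizi (2012). Later light-cone methods (Goerg and Shalizi, 2013; Montañez and Shalizi, 2017; Rupe and Crutchfield, 2018) also work at a chosen finite depth.

The closest results concern time series. Travers and Crutchfield (2011a,b) proved that an observer synchronizes exponentially fast to a known finite $\epsilon$-machine, and Berlinkov (2014) computed the rate constants. There the number of initial states is fixed, so reduction to pairs is a union bound. Work on identifying and estimating predictive states of time series includes Loomis and Crutchfield (2021), Wieczyński (2026), and Wieck-Sosa and Shalizi (2026).

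For known hidden Markov models on lattices, Rebeschini and van Handel (2015a) obtain local filters under weak interactions. They also show that filters can be unstable without such conditions (2015b). Their models allow unobserved dynamical noise, which ours excludes, while ours allows interactions of any strength.

Several of our tools are borrowed. Assumption 4.1 is a finite-size condition in the spirit of Dobrushin and Shlosman (1985). Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006), and our selection bound adapts Barron and Cover (1991). That a local test can govern a global recovery threshold is familiar from community detection (Abbe and Sandon, 2015).

### 6.2 Conclusion

For detectable finite-state fields, reconstruction with an unknown machine and an unknown initial condition has the same error exponent as a test for one bounded defect. This exponent fixes the depth of history required, and it is attained in almost linear time.

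The results are asymptotic. Their constants depend on the machine and its position in the dictionary, and we make no claim about performance at practical sample sizes. We have not shown that the lower limit defining $\xi$ is a limit, which is why the converse is stated for infinitely many depths. Continuous internal states and the best order of the $\log^2N$ term remain open.

---

# Supplementary Material

## A Proofs

We use three elementary facts.

- Trajectories which agree on one slice of a window agree on all later slices.
- The measure with density $\sqrt{f_\sigma f_{\sigma'}}$ factors over successive layers into kernels of mass at most one.
- If an event $G$ depends only on some of the observations, then $\int_G\min(f,f')$ and $\int_G\sqrt{ff'}$ can only increase when $f,f'$ are replaced by their marginals on those observations. We call this *marginalization*.

### Proof of Lemma 4.2

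In case 1 the integral vanishes for $\ell=1$.

In case 2 take $c_1=c+1$, and divide the layers into consecutive groups of $h_f+1$. Consider a group starting at time $s$ and ending before time $-2ch_f$. If the trajectories differ at $(\mathbf 0,0)$, they differ at some $(\mathbf r,s)$ with $\|\mathbf r\|\le c|s|$. Every point $(\mathbf u,s')$ of its future cone satisfies
$$\|\mathbf u\|\le c|s'|+2ch_f\le c_1|s'|,$$
and so lies in the window. By marginalization, the group's kernel has mass at most $\vartheta$ whenever such an $\mathbf r$ exists. The integral is thus at most $\vartheta^{\ell/(h_f+1)-O(1)}$, which is below $\theta$ for large $\ell$.

In case 3 choose $c_1$ so that the window contains the observations used from time $-\ell$ on. Let $G$ be the event in Assumption 4.1 and $\eta$ the worst-case error. On $G$ the estimator is wrong under at least one of $\sigma,\sigma'$, so $\int_G\min(f_\sigma,f_{\sigma'})\le2\eta$. Cauchy–Schwarz gives $\int_G\sqrt{f_\sigma f_{\sigma'}}\le2\sqrt\eta=o(\ell^{-d})$. ∎

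### Proof of Lemma 4.4

For $w_a=\log p_a$, the event $W(\sigma)\ge W(z)$ implies $f_z=\min(f_\sigma,f_z)$, which gives (1).

For the second claim, we seek a simple score such that, whenever $P_a\ne P_b$,

$$\int e^{(1/2+1/\epsilon)(w_b-w_a)}\,(p_a/p_b)^{1/\epsilon}\,dP_a\le1.\tag{4}$$

At $w=\log p$ the integral is $\int\sqrt{p_ap_b}\,d\nu<1$. Replace $w_a$ by $\log\max(p_a,\delta)$, with $0<\delta<1$. Since $p_a\le m$, the integrand is bounded, uniformly in $\delta$, by a constant times a negative power of $p_ap_b$. By Assumption 4.3 and dominated convergence, strict inequality persists for small $\delta$.

By martingale convergence, these bounded scores are bounded almost-everywhere limits of simple scores. Dominated convergence again gives (4). We use the same approximation for states with the same distribution, and close approximations are distinct for the others.

Let $\Lambda=\log(f_\sigma/f_z)$. Conditioning layer by layer in (4) gives

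$$\mathbb E\exp\Big(\big(\tfrac12+\tfrac1\epsilon\big)\big(W(\sigma)-W(z)\big)-\Lambda/\epsilon\Big)\le1 .$$

Hence $\mathbb P(W(\sigma)\ge W(z),\ \Lambda<-\epsilon y)\le e^{-y}$. On $\{\Lambda\ge-\epsilon y\}$ we have $f_z\le e^{\epsilon y}\min(f_\sigma,f_z)$. This proves (1). ∎

### Proof of Lemma 4.5

Let $\mu$ have density $\sqrt{f_\sigma f_z}$. Fix the observations before time $s$, and let $\mu_s$ be the kernel of $\mu$ for the next $\ell$ layers. The disagreements on $C_{s+\ell}$ lie in a set $F$, determined at time $s$, with $|F|\le(2c\ell+1)^d\Delta_s$.

Split $F$ into $\chi=(2c_1\ell+1)^d$ residue classes $F_i$ modulo $2c_1\ell+1$. The depth-$\ell$ windows beneath the sites of one class are disjoint and lie in the given window. By marginalization and Assumption 4.1, the event that all sites of $F'\subseteq F_i$ disagree has $\mu_s$-measure at most $\theta^{|F'|}$.

Let $Y_i$ count the disagreements in $F_i$. Expanding over subsets, for $0\le\lambda\le1/\chi$,

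$$\int e^{\chi\lambda Y_i}\,d\mu_s\le\big(1+\theta(e^{\chi\lambda}-1)\big)^{|F_i|}\le e^{2\theta\chi\lambda|F_i|}.$$

Hölder's inequality now gives

$$\int e^{\lambda\Delta_{s+\ell}}\,d\mu_s\le e^{2\theta\lambda|F|}\le e^{\lambda\Delta_s/2}.\tag{5}$$

Put the base at time $0$, and let $I=\lfloor k/(2\ell)\rfloor$ and $\gamma=1/(2\chi)$. Apply (5) from the top down to $\exp(\gamma\sum_{i=I+1}^{2I}\Delta_{i\ell})$. The coefficient being integrated never exceeds $\gamma+\gamma/2+\dots=1/\chi$. It is then halved in each of the $I$ lowest blocks. The integral is therefore at most $\exp(2^{-I}\Delta_0)$.

Take $\kappa=\gamma/(7\ell)$. For large $k$ we have $I\ge k/(3\ell)$ and $\Delta_0\le e^{\kappa k}\le2^I$. Markov's inequality gives

$$\mu(\Delta_s>D\text{ on every slice})\le e^{1-\gamma I(D+1)}.\tag{6}$$

Finally use (1) with $\epsilon=1$ and $y=\gamma I(D+1)/2$, noting that $\min(f_\sigma,f_z)\le\sqrt{f_\sigma f_z}$. The probability in (2) is at most $(e+1)e^{-y}$. For large $k$ this is at most $e^{-\kappa k(D+1)}$, for all $D$. ∎

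### Proof of Proposition 4.6

**One refinement.** The slices beneath a box have at most $n=((2c_1J+1)k)^d$ sites. Put $\Gamma=(k+1)nm$. A refinement with radius $D$ returns at most $\Gamma^D$ configurations. This includes $D=0$, when it returns one.

Suppose its input contains the truth and its output does not. Then the selected trajectory scores at least as well as the truth, and differs from it at more than $D$ sites on every slice. The input is determined by earlier observations. By (2), this failure has probability at most the size of the input times $e^{-\kappa k(D+1)}$.

**One box.** Put $D_0=(D+1)k^d$. For large $k$, the initial list has at most $m^n\le\Gamma^{D_0}$ members. For $1\le i\le J$ we have $D_{i-1}\le2\sqrt k\,(D_i+1)$ and $D_i\ge D$. So for large $k$, uniformly in $D$,

$$\mathbb P(\text{truth}\notin\mathcal L_{b,D})\le\sum_{i=1}^J e^{(2\sqrt k\log\Gamma-\kappa k)(D_i+1)}\le e^{-\kappa k(D+1)/2}.$$

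**All boxes.** Let $D_b^*$ be the least $D<\bar D$ for which $\mathcal L_{b,D}$ contains the truth, or $\bar D$ if there is none. Then $\mathbb P(D_b^*\ge i)\le e^{-\kappa ki/2}$ for every integer $i\ge0$.

Color the boxes by their grid indices modulo $2c_1J+1$, using $\chi'=(2c_1J+1)^d$ colors. Boxes of one color have disjoint windows, so their $D_b^*$ are independent.

Let $M=O(h^d)$ be the number of boxes. If the truth is not in $\mathcal L$, there are integers $0\le i_b\le D_b^*$ summing to $\bar D$. There are at most $M^{\bar D}$ vectors with this sum. In each of them, some color carries at least $\bar D/\chi'$. Since $k\bar D\ge h\log^2h$, for large $h$,

$$\mathbb P(\text{truth}\notin\mathcal L)\le M^{\bar D}e^{-\kappa k\bar D/(2\chi')}\le e^{-h\log h}.$$

Also $|\mathcal L|\le((M+1)\Gamma)^{\bar D}$. Each refinement can be performed by enumerating the at most $m^n=e^{O(k^d)}$ configurations of each slice. The size and time bounds follow. ∎

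### Proof of Theorem 4.7

Whenever $S^\sigma(\mathbf 0,0)\ne S^{\sigma'}(\mathbf 0,0)$, an estimator is wrong under at least one of the two initial conditions. So $\mathcal R_h\ge\rho_{h,D}/2$ for every $D$, and the minimax exponent is at most $\xi$. Marginalizing to the window with top $\{\mathbf 0\}$ and applying (6) with $D=0$ shows that $\xi>0$.

For the upper bound, the tournament reports the right predictive state if the truth is in $\mathcal L$ and strictly beats all its rivals. Condition on $\mathcal F_{t_1}$, fix $\sigma\in\mathcal L$, and consider its comparison with the truth.

By (2), the probability that $T$ does not exist and $\sigma$ scores at least as well as the truth is at most $e^{-\kappa\lceil h/g\rceil(D+1)}\le e^{-\kappa gh}$.

Otherwise condition on $\mathcal F_T$, noting that $T$ is a stopping time. The radius $R$ exists, because $D$ sites cannot meet $D+1$ disjoint shells. Let $\tilde\sigma$ be the true configuration at time $T$, altered to agree with $Z^\sigma$ at the sites of norm at most $R$. It differs from the truth at no more than $D$ sites.

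A later point of norm at most $R+ch$ depends only on time-$T$ states which lie in the window and have norm at most $R+2ch$. There $\tilde\sigma$ agrees with $Z^\sigma$, so the two trajectories agree at that point. At points of larger norm, the trajectory of $\tilde\sigma$ agrees with the truth.

The comparison is therefore exactly that of $W(\tilde\sigma)$ with $W(z)$ on the layers from $T$ to $0$, and $\tilde\sigma$ has the same state as $\sigma$ at $(\mathbf 0,0)$. Apply (1) with $\epsilon=g^{-2}$ and $y=gh$. The probability that $\sigma$ is a rival and is not beaten is at most

$$e^{h/g}\rho_{|T|,D}+e^{-gh}.$$

Choose a positive $\xi_1\in(\xi',\xi)$. For fixed $g$ and large $h$, we have $|T|\ge(1-2/g)h$ and $\rho_{|T|,D}\le e^{-\xi_1|T|}$. Summing over $\mathcal L$ bounds the error by

$$e^{-h\log h}+e^{o(h)}\Big(e^{-\kappa gh}+e^{-gh}+e^{h/g-\xi_1(1-2/g)h}\Big).$$

Since $\kappa$ does not depend on $g$, a large enough $g$ makes this at most $e^{-\xi'h}$ for all large $h$. ∎

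### Proof of Corollary 4.8

By (3), on every window,
$$\mathbb E\exp\Big(\tfrac12\big(W(\sigma)-W(z)\big)+\beta\sum_{s<t}\Delta_s\Big)\le1.$$
So (2) holds on every window with $\kappa=\beta$, and Proposition 4.6 applies with $c_1=c$ and $K=0$.

A member of $\mathcal L$ with the wrong final state differs from the truth on every slice. By (2) with $D=0$, the error probability is at most
$$e^{-h\log h}+|\mathcal L|e^{-\beta(h-Jk)}\le e^{-\beta h+o(h)}.$$
The log densities satisfy (3) for every finite $\beta\le B$, so $\xi\ge B$.

For equality, suppose $B<\infty$. Let the rule exchange a closest pair $a,b$ at each step and fix the other states. A one-site defect then gives IID pairs of observations from either $P_a\otimes P_b$ or $P_b\otimes P_a$. Chernoff's (1952) theorem states that $\int\min(p^{\otimes n},q^{\otimes n})$ has exponent $-\log\inf_{0<\lambda<1}\int p^\lambda q^{1-\lambda}$. Here the last integral is convex in $\lambda$ and symmetric about $1/2$, so its infimum is $e^{-2B}$. Taking $n=h/2$ gives $\xi\le B$. ∎

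### Proof of Theorem 4.9(a)

Choose $\xi_1\in(\xi',\xi)$. By Lemma 4.4 and Theorem 4.7, some fixed candidate $i_0$ misidentifies each $S(v)$ with probability at most $e^{-\xi_1h}$. It is among those used once $j$ is large.

**Bound the fitted distributions.** Write $\widehat Z_i(v)$ for the output of candidate $i$, and use bars for quantization by $\mathcal Q_j$. A *model* $\omega$ is a candidate $i$ together with one histogram $q_a$ per state, each given by a vector of counts in $\{0,\dots,N\}$. (The zero vector stands for the uniform histogram.) There are at most $j(N+1)^{j^2}$ models. Put

$$L_\omega=\prod_{v\in V}q_{\widehat Z_i(v)}(\bar X(v)),\qquad L_*=\prod_{v\in V}\bar P_{Z(v)}(\bar X(v)),\qquad \mathcal H_\omega=\sum_{v\in V}H^2\big(\bar P_{Z(v)},q_{\widehat Z_i(v)}\big).$$

Each $\widehat Z_i(v)$ depends only on earlier observations, and $xe^{1-x}\le1$. Conditioning layer by layer therefore gives $\mathbb E\big[\sqrt{L_\omega/L_*}\,e^{\mathcal H_\omega}\big]\le1$. Sum over models and apply Jensen's inequality at the selected model $\hat\omega$:

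$$\mathbb E\,\mathcal H_{\hat\omega}\le\log j+j^2\log(N+1)+\tfrac12\,\mathbb E\log(L_*/L_{\hat\omega}).$$

Fitted histograms maximize likelihood, so $L_{\hat\omega}\ge\prod_v\bar P_{\widehat Z_{i_0}(v)}(\bar X(v))$. Let $K_0$ be the largest Kullback–Leibler divergence between the $P_a$. It is finite by Assumption 4.3, and quantization cannot increase it. Hence

$$\mathbb E\,\mathcal H_{\hat\omega}\le\log j+j^2\log(N+1)+\tfrac12K_0Ne^{-\xi_1h}.\tag{7}$$

**Bound the merging error.** Call $v$ *good* if its cluster's histogram is within $1/(2j)$ of $\bar P_{Z(v)}$. At most $M=4j^2\mathcal H_{\hat\omega}$ points are not good. For large $j$, distinct distributions remain more than $2/j$ apart after quantization. All good points of a cluster thus share one predictive state.

Each cluster with more than $M$ points contains a good point. By the triangle inequality, two such clusters have histograms within $1/j$ exactly when their good points share a predictive state. These clusters are processed first, so they are merged correctly.

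Delete the points which are not good, and all the other clusters. This shows that $\operatorname{Err}(\widehat{\mathbf A})\le(j+1)M$. The claim follows from (7), since $j\le\log\log\min(h,N)$.

**Running time.** Every candidate's parameters are bounded by a power of $j$. The explicit counts in the proof of Proposition 4.6 are then $\exp(h^{d/(d+1)+o(1)})$. A tournament makes at most $|\mathcal L|^2$ comparisons, and we run at most $jN$ decoders. ∎

### Proof of Theorem 4.9(b)

Choose $\xi_2\in(\xi,\xi'')$. For some $D$ and infinitely many $h$, there is a pair $\sigma,\sigma'$ differing at no more than $D$ sites with $\rho(\sigma,\sigma')\ge e^{-\xi_2h}$.

**Localize the defect.** Choose $R\le2Dch$ so that none of these sites has norm in $(R,R+2ch]$, and remove the differences outside radius $R$. Let $C$ be the window of speed $c$ and depth $h$ with top $\{\|\mathbf u\|\le R+ch\}$. The removal changes neither law on $C$, and the new pair's likelihood ratio is determined in $C$. By marginalization, $\rho(\sigma,\sigma')$ does not decrease. Write $\rho$ for its new value.

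**Repeat it in space.** Place translates of $C$, together with the earlier observations they require, on a grid of spacing $O(h)$ wide enough to keep them disjoint. We can put $n\ge N/O(h)^d$ of their centers in $V$. In each translate, choose $\sigma$ or $\sigma'$ by an independent fair coin. Fix the rest of the initial condition arbitrarily.

The likelihood of the coins factors over the translates, so they remain independent given the data. Any guess of the predictive state at center $i$ is wrong with conditional probability at least

$$\pi_i=\mathbf 1\{S^\sigma\ne S^{\sigma'}\text{ at center }i\}\,\frac{\min(f_\sigma,f_{\sigma'})}{f_\sigma+f_{\sigma'}},$$

computed in translate $i$. The $\pi_i$ are independent, with mean $\rho/2$. So for any guess of all the predictive states, the number $Y$ of wrong centers satisfies

$$\mathbb E e^{-Y}\le\big(1-(1-e^{-1})\rho/2\big)^n\le e^{-n\rho/4}.$$

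**Pass to partitions.** Number the classes of each submitted partition. There are at most $(N+1)^m$ partial one-to-one assignments of predictive states to class numbers. Each turns the partition into a guess of the states, and at least one makes no more than $\operatorname{Err}(\widehat{\mathbf A}_i)$ mistakes. Therefore

$$\mathbb E\exp\big(-\min_i\operatorname{Err}(\widehat{\mathbf A}_i)\big)\le(N+1)^{m+1}e^{-n\rho/4}.$$

By Jensen's inequality, the expected minimum is at least $n\rho/4-(m+1)\log(N+1)$. For large $h$, $n\rho/4\ge Ne^{-\xi''h}$. The bound holds on average over the coins, and hence for some fixed outcome of them. ∎

### Proof of Corollary 4.10

The second pass has four steps. Rules and scores are drawn from the candidates kept in Section 3.3.

1. Keep the groups with at least $\sqrt N$ points. Let $\hat m$ be their number.
2. Take the first rule with $\hat m$ states which, under some matching of its states to these groups, reproduces all but $\sqrt N$ of the estimated transitions within $V$.
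3. Take the $\hat m$-state score minimizing the largest left side of (3), with each $P_a$ replaced by its group's empirical distribution.
4. Run the cone decoder with this rule and score at every point of $V$.

Fix $\beta$ with $B/(1+\epsilon)<\beta<B$. The assertions below hold with probability tending to one.

Since $\xi\ge B$, Theorem 4.9(a) and Markov's inequality show that the first pass makes at most $N^{1/4}$ errors. By the ergodic theorem, each state occupies a positive fraction of $V$. So exactly $m$ groups are kept, and they match the true states up to $N^{1/4}$ points.

Only finitely many rules and matchings come no later than the true rule. Each either reproduces $Z$ almost surely, or fails on a positive fraction of $V$. The first-pass errors affect only $O(N^{1/4})$ transitions. Step 2 therefore selects, from a fixed finite set, a rule which reproduces $Z$ almost surely. The field is then also a realization of the machine with that rule.

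For a fixed score with $|w|\le j$, the sum
$$\sum_{v\in V}\mathbf 1\{Z(v)=a\}\Big(e^{(w_b-w_a)(X(v))/2}-\int e^{(w_b-w_a)/2}\,dP_a\Big)$$
has centered orthogonal terms, and so has variance at most $Ne^{2j}$. Misclassified points contribute $O(N^{1/4}e^j)$, and $e^j\le\log N$. By Chebyshev's inequality, the empirical integrals in step 3 are uniformly within $o(1)$ of the true ones.

The approximation in the proof of Lemma 4.4 supplies a simple score satisfying (3) with a constant larger than $\beta$. The selected score therefore satisfies (3) with $\beta$.

There are $O(j)$ fixed combinations of such a rule, matching and score. By Corollary 4.8, the probability that any of them errs anywhere in $V$ is at most $O(j)\,Ne^{-\beta h+o(h)}$, which tends to zero. ∎
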